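\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Online Bin Packing with Known $T$: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online bin packing asks for an irrevocable assignment of arriving items to as few unit bins as possible. Liu and Li (2021) showed that, when the number of items $T$ is known, a doubling algorithm has regret $O(\sqrt T)$ for both i.i.d.\ and randomly permuted item sizes. Their proof depends on the Karmarkar--Karp rounding theorem and the Maurey--Pisier maximal inequality. We give a short, self-contained proof for the same algorithm that uses neither result and involves no linear program. The main step packs a random sample of the items by keeping those bins of an optimal packing whose largest item was sampled. One second-moment estimate for a queue then controls both this packing and the online algorithm. The resulting regret bound, $8\sqrt T+4\lceil\log_2T\rceil$ in both models, is smaller than the original bounds for every $T$.
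\end{abstract}

\section{Introduction}

An online bin packing algorithm receives $T$ items in sequence and must commit each to a bin before seeing the next. Its \emph{regret} is the expected number of bins it uses in excess of the best packing in hindsight. Two sources of randomness are standard. In the \emph{stochastic model}, the sizes are independent draws from one unknown distribution. In the \emph{random permutation model}, they are arbitrary and arrive in uniformly random order.

Write $K=\lceil\log_2T\rceil$. The main result of \citet[Theorems 1 and 2]{LL} is that an algorithm which knows only $T$ has regret at most
\begin{align}
&10\sqrt T+2K^3+13K^2+43K+13 &&\text{in the stochastic model,}\label{eq:LL1}\\
&12\sqrt T+2K^3+9K^2+31K+1 &&\text{in the random permutation model.}\label{eq:LL2}
\end{align}
The purpose of this paper is to prove this result simply. Table~\ref{tab} places it among the guarantees for general item sizes, whose proofs we review next.

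\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
\toprule
 & Regret & Model & Needs $T$\\ \midrule
\citet{Shor} & $\Omega(\sqrt{T\log T})$ & Unif$[0,1]$ & ($T$ unknown)\\
\citet{RT1,RT2} & $O(\sqrt T\log^{3/4}T)$ & Stochastic & No\\
\citet{ADKS} & $\varepsilon\,\OPT+o(\OPT)$ & Stochastic & No\\
\citet{DJKS} & $o(\OPT)$ & Both & No\\
\citet{LL} & \eqref{eq:LL1} and \eqref{eq:LL2} & Both & Yes\\
This paper & $8\sqrt T+4K$ & Both & Yes\\
\bottomrule
\end{tabular}
\caption{A lower bound, and upper bounds for general item sizes}
\label{tab}
\end{table}

\textbf{Regret in terms of $T$.} The algorithm of Liu and Li, which descends from that of \citet{RT1,RT2}, uses an optimal packing of the past items as a template for the next ones. Its analysis has two parts. First, few items fail to fit into the template. Liu and Li express their number as a queue length and bound it with the Maurey--Pisier inequality for exchangeable random variables. Second, a random sample of the items needs little more than its proportional share of the bins. For this they compare the sample with an instance made of quantiles, apply the maximal inequality again, rescale the configuration linear program (LP), and return to integer packings by the theorem of \citet{KK}.

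\textbf{Regret in terms of $\OPT$.} Later work measures the loss against $\OPT$ and dispenses with the horizon. These guarantees are of a different kind, and ours does not imply them, but they too require comparing a sample with the whole input. \citet{ADKS} derive the comparison from the results of Rhee and Talagrand and Bernstein's inequality. \citet{DJKS} use linear grouping, the configuration LP, and concentration bounds. Both papers treat large and small items separately.

\subsection{Our Contribution}

We retain the algorithm and the two-part plan of Liu and Li, and replace the tools in both parts.
\begin{itemize}
\item A direct packing of a random sample (Proposition~\ref{prop:sample}). In an optimal packing of all the items, we keep a bin exactly when its largest item is sampled. A sampled item that loses its bin, where it was the $j$-th largest, looks for the place of an unsampled $j$-th largest item in a kept bin. No LP, rounding of sizes, or quantile benchmark is needed.
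\item One elementary estimate for both parts (Lemma~\ref{lem}). Squaring the queue recursion takes the place of the maximal inequality.
\item The full theorem with smaller constants (Theorems~\ref{thm:rp} and~\ref{thm:iid}). Liu and Li's results on the asymptotic benchmark and on approximate oracles also follow in a few lines.
\end{itemize}

\subsection{Other Literature}

Several ingredients are borrowed. The queue description of the template is from \citet{LL}, and the count of unmatched items behind it is the familiar one-dimensional case of up-right matching \citep{KLM}. Squaring a queue recursion is the device of \citet{King}. Splitting a packing according to the position of each item within its bin is used by \citet{EPR} to relate bin packing to the discrepancy of permutations. Exchanging paired elements is the usual symmetrization argument, and laying items end to end before cutting is the wrap-around rule of \citet{McN}. The step we have not seen elsewhere is to let the largest item of each bin decide whether the bin is kept.

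Section~\ref{sec:model} states the algorithm and bounds its overflow. Section~\ref{sec:rp} packs a random sample and proves the regret bound under random permutation. Section~\ref{sec:iid} deduces the results for the stochastic model and for approximate oracles.

\section{Model Setup and Algorithm}\label{sec:model}

Bins have capacity $1$, and the sizes $X_1,\dots,X_T\in[0,1]$ are indexed by arrival time. Let $\X_t$ be the collection of the first $t$ items, and let $\OPT(\X)$ be the least number of bins that hold a collection $\X$. Items carry distinct labels, which break ties whenever we sort by size. Until Section~\ref{sec:iid} we work in the random permutation model. Thus $\X_T$ is fixed and $\X_t$ is a uniformly random $t$-element subset of it.

Removing an item from a packing leaves a \emph{slot} of the same size, which may receive one item of at most that size. Under the \emph{slot rule}, each item in turn takes a smallest vacant slot into which it fits. If there is none, the item \emph{overflows}. Algorithm~\ref{alg} applies this rule in phases of roughly doubling length. We write $N$ for the number of bins in which it places an item.

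\begin{algorithm}[ht]
\caption{The adaptive overflow algorithm of \citet{LL}}\label{alg}
\begin{algorithmic}[1]
\State Set $T_k=\lceil T/2^{K-k}\rceil$ for $0\le k\le K$, so that $T_0=1$, $T_K=T$ and $T_{k-1}<T_k\le2T_{k-1}$.
\State Give $X_1$ a bin of its own.
\For{phase $k=1,\dots,K$}
\State Open $\OPT(\X_{T_{k-1}})$ fresh bins, divided into slots as in an optimal packing of $\X_{T_{k-1}}$.
\State As items $T_{k-1}+1,\dots,T_k$ arrive, place them in these slots by the slot rule.
\State Whenever an item overflows, give it a bin of its own.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A Second-Moment Bound for the Slot Rule}

Fix sizes $a_1\le\dots\le a_r$ and let $\xi_1,\dots,\xi_r\in\{-1,0,1\}$ be random marks. Position $i$ holds an item of size $a_i$ if $\xi_i=1$, a slot of size $a_i$ if $\xi_i=-1$, and nothing if $\xi_i=0$. Define the queue
\[
Q_0=0,\qquad Q_i=\max\{Q_{i-1}+\xi_i,\,0\}.
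\]
Note that $Q_i$ is a nondecreasing function of $\xi_1,\dots,\xi_i$.

\begin{lemma}\label{lem}
Suppose that $\E[Q_{i-1}\xi_i]\le0$ for every $i$. In whatever order the items are presented to the slot rule, the number $D$ of overflows satisfies
\[
\E[D]\le\Big(\sum_{i=1}^r\E[\xi_i^2]\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $x$ be the size of the largest slot that is vacant at the end, or $x=-1$ if there is none. That slot was available throughout, so every item of size at most $x$ took a slot of size at most $x$. The slots larger than $x$ are therefore all filled by items larger than $x$, and the remaining items larger than $x$ are exactly those that overflow. Since $\xi_i\le Q_i-Q_{i-1}$, telescoping gives
\[
D=\sum_{i:\,a_i>x}\xi_i\le Q_r .
\]
Moreover, $\E[Q_i^2]\le\E[(Q_{i-1}+\xi_i)^2]\le\E[Q_{i-1}^2]+\E[\xi_i^2]$. Sum over $i$ and use $\E[Q_r]^2\le\E[Q_r^2]$.
\end{proof}

\subsection{The Packing Dynamic of One Phase}

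\begin{proposition}\label{prop:phase}
The expected number of overflows in phase $k$ is at most $\sqrt{T_k}$.
\end{proposition}

\begin{proof}
Condition on the set $\X_{T_k}$ and sort it by size. Mark the $q=T_k-T_{k-1}$ items of phase $k$ with $1$, and the earlier items, which define the slots, with $-1$. The positions marked $1$ form a uniformly random $q$-element subset.

Fix $i$. Among the other positions, those marked $1$ form a uniformly random subset of size $q-1$ given $\xi_i=1$, and of size $q$ given $\xi_i=-1$. The second distribution arises from the first by changing a uniformly chosen $-1$ to $1$, which cannot decrease $Q_{i-1}$. Hence
\[
0\le\E[Q_{i-1}\mid\xi_i=1]\le\E[Q_{i-1}\mid\xi_i=-1].
\]
Also $\prob(\xi_i=1)\le\prob(\xi_i=-1)$, because $q\le T_{k-1}$. So $\E[Q_{i-1}\xi_i]\le0$, and Lemma~\ref{lem} applies.
\end{proof}

Adding up the bins of all phases and using $T_k\le2T_{k-1}$, we obtain
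\begin{equation}\label{eq:sum}
\E[N]\le1+\sum_{k=0}^{K-1}\Big(\E[\OPT(\X_{T_k})]+\sqrt{2T_k}\Big).
\end{equation}

\section{Analysis for Random Permutation Model}\label{sec:rp}

It remains to compare the offline optima in \eqref{eq:sum} with $\OPT(\X_T)$.

\subsection{The Offline Benchmark of a Random Sample}

\begin{proposition}\label{prop:sample}
For $1\le n\le T$,
\[
\E[\OPT(\X_n)]\le\frac nT\,\OPT(\X_T)+\sqrt{3n}+\frac32 .
\]
\end{proposition}

\begin{proof}
Call the items of $\X_n$ \emph{sampled}; each item is sampled with probability $p=n/T$. Before sampling, fix an optimal packing of $\X_T$ and list each bin from largest item to smallest. The $j$-th item of a bin has \emph{rank} $j$, and its size is at most $1/j$. The item of rank $1$ is the \emph{leader} of the bin.

\emph{The packing.} Keep the bins whose leader is sampled, and discard the others. The expected number of kept bins is $p\,\OPT(\X_T)$. In a kept bin, the sampled items stay where they are and the unsampled items turn into slots. We still have to pack the sampled items of the discarded bins, all of which have rank at least $2$. Separately for each $j\ge2$, place those of rank $j$ into the slots of rank $j$ by the slot rule. Let $D_j$ be the number that overflow.

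\emph{The overflow of one rank.} Fix $j\ge2$. Let $u_1,\dots,u_{r_j}$ be all the items of rank $j$, from smallest to largest, and let $\ell_i$ be the leader of the bin of $u_i$. These $2r_j$ items are distinct. The marks of Lemma~\ref{lem} are
\[
\xi_i=\mathbf 1\{u_i\text{ is sampled}\}-\mathbf 1\{\ell_i\text{ is sampled}\}.
\]
Applying the transposition of $u_i$ and $\ell_i$ to the sample preserves its distribution, reverses the sign of $\xi_i$, and leaves $\xi_1,\dots,\xi_{i-1}$ unchanged. Hence $\E[Q_{i-1}\xi_i]=0$. As $\E[\xi_i^2]\le2p$, the lemma gives $\E[D_j]\le\sqrt{2pr_j}$.

\emph{The cost of the overflow.} Let $V$ be the total size of the overflowing items. By the Cauchy--Schwarz inequality, together with $\sum_jr_j=T$ and $\pi^2/6-1<2/3$,
\[
\E[V]\le\sum_{j\ge2}\frac{\sqrt{2pr_j}}{j}
\le\Big(2p\sum_{j\ge2}r_j\Big)^{1/2}\Big(\sum_{j\ge2}\frac1{j^2}\Big)^{1/2}
\le\sqrt{\frac{4n}3}.
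\]
Lay these items end to end in $[0,L]$, where $L=\lfloor V\rfloor+1$, and regard the $L$ unit intervals as bins. At most $L-1$ items straddle an integer. Each has size at most $1/2$, so they can be moved, two to a bin, into at most $L/2$ further bins. The overflow thus needs at most $\frac32(V+1)$ bins, and the expectation of this quantity is at most $\sqrt{3n}+\frac32$.
\end{proof}

\subsection{Regret Analysis for Random Permutation Model}

\begin{theorem}[Random permutation model]\label{thm:rp}
For every $T\ge1$ and every collection of $T$ items arriving in uniformly random order, Algorithm~\ref{alg} satisfies
\[
\E[N]\le\OPT(\X_T)+8\sqrt T+4\lceil\log_2T\rceil .
\]
\end{theorem}

\begin{proof}
The case $T=1$ is trivial, so let $K\ge1$. The numbers $T_0,\dots,T_{K-1}$ are the ceilings of the values $y=T/2^j>1/2$ for $j=1,\dots,K$. For each of them, $\lceil y\rceil\le(T-1)/2^j+1$ and $\sqrt{\lceil y\rceil}\le\sqrt y+\sqrt2-1$. Summing geometric series,
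\[
\sum_{k<K}T_k\le T+K-1,\qquad
\sum_{k<K}\sqrt{T_k}\le(\sqrt2+1)\sqrt T+(\sqrt2-1)K .
\]
Insert Proposition~\ref{prop:sample} into \eqref{eq:sum} and use $\OPT(\X_T)\le T$:
\begin{align*}
\E[N]&\le1+\frac{\OPT(\X_T)}T\sum_{k<K}T_k+(\sqrt2+\sqrt3)\sum_{k<K}\sqrt{T_k}+\frac32K\\
&\le\OPT(\X_T)+K+\big(7.6\sqrt T+1.31K\big)+1.5K.\qedhere
\end{align*}
\end{proof}

\section{Stochastic Model and Approximate Algorithms}\label{sec:iid}

\subsection{Stochastic Model}

\begin{theorem}[Stochastic model]\label{thm:iid}
For every $T\ge1$ and i.i.d.\ sizes from any distribution on $[0,1]$, Algorithm~\ref{alg} satisfies
\[
\E[N]\le\E[\OPT(\X_T)]+8\sqrt T+4\lceil\log_2T\rceil .
\]
\end{theorem}

\begin{proof}
Shuffling an i.i.d.\ sequence by an independent uniform permutation does not change its distribution. Condition on the unshuffled sequence, apply Theorem~\ref{thm:rp}, and take expectations.
\end{proof}

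Theorems~\ref{thm:iid} and~\ref{thm:rp} imply \eqref{eq:LL1} and \eqref{eq:LL2} term by term. Liu and Li also summarize their two bounds as $C\sqrt T$, with $C\le11$ and $C\le13$ respectively. Here $C=11$ is valid in both models for all $T$. Indeed, $N\le T\le11\sqrt T$ when $T\le121$, and $4K\le3\sqrt T$ when $T>121$.

The same conditioning gives the rate of convergence to the asymptotic benchmark.

\begin{corollary}[Asymptotic benchmark]
For i.i.d.\ sizes, the limit $c=\lim_{T\to\infty}\E[\OPT(\X_T)]/T$ exists, and for every $n\ge1$,
\[
0\le\E[\OPT(\X_n)]-cn\le\sqrt{3n}+\tfrac32 .
\]
\end{corollary}

\begin{proof}
The sequence $f(n)=\E[\OPT(\X_n)]$ is subadditive, so by Fekete's lemma $f(n)/n$ converges to its infimum. This gives the limit and the lower bound. Proposition~\ref{prop:sample}, applied conditionally as above, gives $f(n)\le nf(T)/T+\sqrt{3n}+\frac32$ for all $T\ge n$. Let $T\to\infty$.
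\end{proof}

\subsection{Approximate Offline Oracles}

\begin{theorem}[Approximate oracle]\label{thm:approx}
Suppose that Algorithm~\ref{alg} builds its slots with an offline algorithm that packs any $n$ items into at most $\OPT+g(n)$ bins. In both models, its regret is at most
\[
8\sqrt T+4K+\sum_{k<K}g(T_k).
\]
\end{theorem}

\begin{proof}
The sizes of the slots, and hence the number of overflows, do not depend on the oracle. So the right side of \eqref{eq:sum} increases by $\sum_{k<K}g(T_k)$, and the rest of the argument is unchanged.
\end{proof}

For the polynomial-time algorithm of \citet{KK}, Liu and Li use the guarantee $g(n)=4\log_2^2n+17\log_2n+11$. With this $g$, and since $T_k\le2^k$, Theorem~\ref{thm:approx} bounds the regret by $8\sqrt T+\frac43K^3+\frac{17}2K^2+15K$. This is below the bounds in their Theorems 3 and 4.

\end{document}
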